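\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Mo}{\mathcal{M}^{\circ}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Zc}{\mathcal{Z}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Proj}{Proj}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\renewcommand{\thesection}{\Roman{section}}

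\title{\bf A Morse Index Condition for Exact Control Allocation\\ in Underactuated Non-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vehicles with non-affine, saturating actuators have configurations in which a direction of force or moment is lost to first order. Dynamic control allocation is usually analyzed by assuming these singular points away. We replace that assumption with a condition on the corank $c$ and a Morse index $\iota$ of each singular point, for smooth actuator maps with bounded or angular inputs and a compact set of operating data. Suppose that $\iota\ge1$ wherever $c=1$ and $\iota\ge c+1$ wherever $c\ge2$. Then, from any regular initial input, a causal allocator meets every command exactly, keeps a uniform margin from singularities and input limits, and moves the actuators at most a constant times as fast as the data. If all singular points over a convex $q$-dimensional data set have $c=1$ and $\iota\ge q$, and one regular solution exists, a single smooth memoryless allocator covers the whole set. Neither corank-one threshold can be lowered, and the classical local condition $\iota\ge c$ does not suffice for bounded rates. For underactuated systems with a physically fast, fully actuated inner subsystem, the first condition gives adaptive tracking without persistence of excitation. The asymptotic error is $O(\epsilon+\delta_{\max})$ when the time-scale ratio $\epsilon$, the unmodeled term $\delta_{\max}$ and the initial error are small.
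\end{abstract}

\section{Introduction}
\label{sec:intro}

Underactuated vehicles commonly steer their position through their attitude. When the attitude responds quickly, its command can be treated as an additional input, and a control allocator distributes the required forces and moments among the real and virtual inputs. For wings that stall and thrusters that tilt, this means solving a nonlinear equation under input limits while the command, the state and the model estimate all change. The solution must move without jumps, and future commands are unknown.

Dynamic allocation follows such a solution with a differential equation \cite{tj,survey}. Cherenson and Panagou \cite{cp} combined it with parameter adaptation and time-scale separation, and simulated a quadplane landing under one controller with no mode switching. Their analysis requires the estimated actuator Jacobian to have full rank at every input, together with a convexity condition. The rank condition fails whenever, for instance, the thrusters of a tilting array become parallel. It also does not account for directions lost through saturation. This leaves open which vehicles admit an exact allocator over a whole operating region, and which admit one that never switches.

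Singular configurations are well understood locally. Work on control moment gyroscopes separates passable from impassable singularities by the signature of a Hessian \cite{ma,kurokawa}. In geometric control, a map is known to be open at a critical point whose index is at least its corank \cite[Ch.~20]{as}; see also \cite{arutyunov}. These results give a nearby solution for a nearby command, but no bound on actuator rates along a command history. Manipulability penalties \cite{yoshikawa,jfb} are widely used to stay away from singularities, and topological obstructions to continuous inverses are known \cite{bw}. Recent global guarantees rely on special structure. For propellers with signed-quadratic thrust, Franchi and Mizzoni construct smooth exact allocators \cite{fm}, and Silano enforces a floor on control authority, relaxing the command when the two conflict \cite{silano}. Borisevich crosses isolated singularities of square systems at the cost of a tracking error \cite{borisevich}. We know of no earlier test on the singular points of a general constrained actuator map that guarantees exact causal allocation with bounded rates, or a global smooth allocator.

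In this paper, we give such tests. Our contributions are as follows:
1) We prove that exact causal allocation with bounded rates is possible from every regular input if the index is positive at corank one and exceeds the corank otherwise (Theorem~\ref{th:causal}).
2) We prove that index $q$ at corank one, with a larger bound at higher corank, gives a smooth memoryless allocator on a convex $q$-dimensional data set that has one regular solution (Theorem~\ref{th:static}).
3) We show that both corank-one thresholds are sharp, and that the classical local condition is insufficient at corank two (Theorem~\ref{th:sharp}).
4) We use the rate bound to prove adaptive tracking when the inner subsystem is physically fast and fully actuated, and the unmodeled term and initial error are small (Theorem~\ref{th:adapt}).
Our constants come from compactness arguments, and we do not claim that the allocation minimizes an effort cost.

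\section{Preliminaries}
\label{sec:prelim}

Let $\Qc=[-1,1]^{m_1}\times\mathbb{T}^{m_2}$ be a set of bounded and angular inputs, with $m=m_1+m_2\ge n$. Let $\Pc\subset\R^q$ be a compact set of data. We study the allocation equation
\begin{equation}\label{eq:F}
F(p,w)=0,\qquad p\in\Pc,\quad w\in\Qc,
\end{equation}
where $F$ is $C^\infty$ near $\Pc\times\Qc$ and takes values in $\R^n$. Write $J=\partial_wF$ and $H_\lambda=\partial_w^2(\lambda^\top F)$. Let $\Ec(w)$ be the span of the unsaturated coordinates at $w$, and let $\Tc(w)$ be the cone of feasible directions.

The solution set of \eqref{eq:F} is $\Mc$. A solution is \emph{regular} if $w\in\intr\Qc$ and $\rank J=n$. The regular solutions form $\Mo$, and $\Mo_p$ is the manifold of regular solutions for fixed $p$.

\begin{definition}[Corank and index]
A \emph{multiplier} at $(p,w)\in\Mc$ is a unit vector $\lambda$ with $\lambda^\top Jv\ge0$ for all $v\in\Tc(w)$. The point is \emph{singular} if it has a multiplier. Its \emph{corank} is $c=n-\dim J\Ec\ge1$. Its \emph{index} $\iota$ is the minimum, over all multipliers, of the number of negative eigenvalues of $H_\lambda$ on $\Kc=\Ec\cap\ker J$.
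\end{definition}

At a singular point the actuators cannot push in the direction $-\lambda$ to first order. The index counts the independent null motions that do so to second order. We write $\Kc'$ for a complement of $\Kc$ in $\Ec$, so $\dim\Kc'=n-c$.

We measure actuator authority by a weighted form of the manipulability of \cite{yoshikawa},
\begin{equation}\label{eq:mu}
\mu=\det(JDJ^\top).
\end{equation}
Here $D$ is diagonal, with $D_i=1-w_i^2$ for a bounded input and $D_i=1$ for an angle. The set $\Yc=\{(p,w)\in\Mc:\mu>0\}$ consists of the solutions with $J\Ec=\R^n$.

We use three standard facts from differential topology.
\begin{itemize}
\item The nearest-point projection $\Pi_p(w)$ onto the zero set of $F(p,\cdot)$ is smooth in $(p,w)$ near $\Mo$, and its values there are regular solutions.
\item If a smooth family of maps is a submersion in its parameter, almost every member is transverse to a given smooth map. In particular, it misses the image of that map when the two source dimensions sum to less than the target dimension.
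\item Suppose a smooth family of functions of two variables has a nondegenerate saddle at one parameter value. For nearby parameters, the function equals $y_1y_2-\beta$ in coordinates on a fixed disc. The coordinates and the constant $\beta$ depend smoothly on the parameters. This is the Morse lemma with parameters.
\end{itemize}

\section{Problem Formulation}
\label{sec:prob}

We consider the system class of \cite{cp}, written in scaled fast coordinates:
\begin{equation}\label{eq:sys}
\dot x=A_xx+B_x\tau_x(x,z,u),\qquad \epsilon\dot z=A_zz+B_z\tau_z(x,z,u).
\end{equation}
Both $(A_x,B_x)$ and $(A_z,B_z)$ are chains of $d$ vector integrators, and the states $x=(x_1,\dots,x_d)$ and $z=(z_1,\dots,z_d)$ are measured. The input set $\Uc$ is a product of compact intervals and circles. In \cite{cp}, $\epsilon$ sets the controller gains and the fast control function is assumed to be onto. Bounded inputs cannot supply arbitrary gains, so we take $\epsilon$ to be a property of the plant, such as a small rotational inertia.

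The function $\tau=(\tau_x,\tau_z)$ has the form
\[
\tau=\tau_0+\phi W+\delta,\qquad |\delta|\le\delta_{\max}.
\]
The functions $\tau_0$ and $\phi$ are known, smooth and independent of $\epsilon$, and $\delta$ is locally Lipschitz. The unknown constant $W$ lies in a known compact convex set $\Wc$. Its estimate $\widehat W$ lies in a compact convex neighborhood $\Wc^+$ of $\Wc$, and we put $\hat\tau=\tau_0+\phi\widehat W$ and $\widetilde W=W-\widehat W$.

The virtual input $\vartheta$ lies in a box $\Theta$ and defines the fast command $z^c=(\vartheta,0,\dots,0)$. Given a slow command $\pi_x$, we seek inputs that produce it while holding the fast state at rest. After scaling the intervals, this is \eqref{eq:F} with
\begin{equation}\label{eq:trim}
p=(x,\widehat W,\pi_x),\qquad w=(u^*,\vartheta),\qquad F(p,w)=\hat\tau(x,z^c,u^*)-(\pi_x,0).
\end{equation}

\begin{problem}\label{prob:alloc}
For a general equation \eqref{eq:F}, construct a causal allocator that keeps $F(p(t),w(t))=0$ and $|\dot w|\le L|\dot p|$ for every locally Lipschitz data path in $\Pc$. Determine when it can be a smooth function of the current data alone.
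\end{problem}

\begin{problem}\label{prob:track}
For \eqref{eq:sys}, construct an adaptive controller with continuous input $u(t)\in\Uc$ that tracks a reference $\dot x^r=A_xx^r+B_xr(t)$ with asymptotic error $O(\epsilon+\delta_{\max})$.
\end{problem}

\section{Method}
\label{sec:method}

The allocator uses motion within the solution set to restore actuator authority as fast as changes in the data can reduce it. The next assumption guarantees that such motion is always available.

\begin{assumption}\label{as:index}
Every singular point has $\iota\ge1$ if $c=1$, and $\iota\ge c+1$ if $c\ge2$.
\end{assumption}

\subsubsection*{1) Control Allocation}
The allocator stores a number $h>0$ and finitely many smooth \emph{recovery paths} $\gamma_i:[0,1]\to\Mo_{p_i}$, each with a radius $\varrho_i$. These are constructed in Theorem~\ref{th:causal}. The allocator works in stages. At the start $t_k$ of a stage, it selects a path for which $(p_i,\gamma_i(0))$ is within $\varrho_i$ of $(p(t_k),w(t_k))$. It then applies
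\begin{equation}\label{eq:alloc}
\begin{aligned}
w(t)&=\Pi_{p(t)}\Big(\gamma_i(\theta(t))+(1-\theta(t))\big(w(t_k)-\gamma_i(0)\big)\Big),\\
\theta(t)&=h^{-1}\max_{t_k\le s\le t}|p(s)-p(t_k)|,
\end{aligned}
\end{equation}
until $\theta=1$. The input is continuous across stages. The law uses neither preview nor derivatives of the data.

\subsubsection*{2) High-Level Controller}
Let $e_x=x-x^r$ and set
\begin{equation}\label{eq:high}
\pi_x=r-K_xe_x,\qquad \pi_z=-K_z(z-z^c).
\end{equation}
The matrix $A_x-B_xK_x$ is Hurwitz, and $K_z$ gives each fast channel the characteristic polynomial $(s+k_z)^d$ with $k_z>0$.

\begin{assumption}\label{as:loop}
(i) The signals $x^r$, $r$ and $\dot r$ are bounded. For some $\rho>0$, the set $\Pc$ contains all data \eqref{eq:trim} that arise from $|e_x|\le\rho$ and $\widehat W\in\Wc^+$.

(ii) There are $\bar\pi>0$, a compact neighborhood $\Zc$ of $\Theta\times\{0\}$, and a Lipschitz map $\Phi(x,z,\widehat W,\pi_z,u^*)\in\Uc$, defined for these $(x,\widehat W)$ and for $z\in\Zc$, $|\pi_z|\le\bar\pi$, $u^*\in\Uc$. It satisfies $\hat\tau_z(x,z,\Phi)=\pi_z$, and $\Phi=u^*$ whenever $\hat\tau_z(x,z,u^*)=\pi_z$.
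\end{assumption}

Part (ii) expresses full actuation of the fast subsystem with bounded inputs. The same inputs may also act on the slow subsystem. The applied input is
\begin{equation}\label{eq:u}
u=\Phi(x,z,\widehat W,\pi_z,u^*).
\end{equation}

\subsubsection*{3) State Predictor and Parameter Adaptation}
The measured signal $\xi=(x_d,\epsilon z_d)$ satisfies $\dot\xi=\tau$. We use a filtered regressor with a dead zone of size $2\eta$, both standard devices \cite{is}:
\begin{equation}\label{eq:est}
\begin{aligned}
\dot{\hat\xi}&=\tau_0+\epsilon^{-2}(\xi-\hat\xi),&\qquad \epsilon^2\dot\Omega&=-\Omega+\phi,\\
e_s&=\epsilon^{-2}(\xi-\hat\xi)-\Omega\widehat W,& \epsilon^2\dot{\widehat W}&=\Proj(\widehat W,\Omega^\top e_s^+).
\end{aligned}
\end{equation}
Here $\hat\xi(0)=\xi(0)$, $\Omega(0)=0$, and $e_s^+=\max\{0,1-2\eta/|e_s|\}\,e_s$. The locally Lipschitz projection operator \cite{lw} keeps $\widehat W$ in $\Wc^+$ and satisfies $|\Proj(\widehat W,v)|\le|v|$ and $\widetilde W^\top\Proj(\widehat W,v)\ge\widetilde W^\top v$.

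\section{Theoretical Arguments}
\label{sec:theory}

We first construct the recovery paths and then the memoryless allocator. After showing what happens below the thresholds, we close the adaptive loop. We begin with the behavior of the index under limits.

\begin{lemma}\label{lem:limit}
Let $(p_\nu,w_\nu)\to(p,w)\in\Mc$, and let $\lambda_\nu\to\lambda$, a multiplier at $(p,w)$. There is a subspace $V\subset\Ec(w)$ of dimension $n+\iota-c$ with the following property. If $a_\nu\to0$ and $\nu$ is large, then at $(p_\nu,w_\nu)$ every nonzero $v\in V$ with $|Jv|\le a_\nu|v|$ satisfies $H_{\lambda_\nu}(v,v)<0$.

Moreover, the singular set is closed. On it, $c$ is upper semicontinuous and $\iota-c$ is lower semicontinuous.
\end{lemma}

\begin{proof}
Take $N\subset\Kc$ of dimension $\iota$ on which $H_\lambda$ is negative definite, and put $V=N\oplus\Kc'$. Unit vectors of $V$ that satisfy the stated bound accumulate only in $V\cap\Kc=N$. This proves the first claim.

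For large $\nu$ we have $\Tc(w)\subset\Tc(w_\nu)$ and $\Ec(w)\subset\Ec(w_\nu)$. Hence limits of multipliers are multipliers, and $c_\nu\le c$. If $(p_\nu,w_\nu)$ is singular, then $\dim(V\cap\Kc_\nu)\ge\dim V-(n-c_\nu)$. Choosing $\lambda_\nu$ to attain the index, and passing to a subsequence, gives $\iota_\nu\ge\iota-c+c_\nu$.
\end{proof}

The proof also applies if $F$ varies along the sequence and converges in $C^2$. Thus Assumption~\ref{as:index} persists under small changes of the model.

The next lemma is a parametric form of the argument that bounds Morse indices at minimax levels \cite{ls}. Let $\mathcal A$ be $\Pc\times\Qc$ or $\Yc$. In either case $\mathcal A$ has local coordinates $(p,y)$, with $y$ in a relatively open part of a box. On $\Yc$ these come from solving for $n$ unsaturated inputs. We say that a function has \emph{$k$ ascent directions} at a point if it has a positive derivative along a feasible direction of $y$, or if its Hessian in the unsaturated coordinates of $y$ has at least $k$ positive eigenvalues.

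\begin{lemma}\label{lem:push}
Let $f\ge0$ be smooth on $\mathcal A$, with $\{f\ge a\}$ compact for every $a>0$. Suppose that $f$ has $k$ ascent directions wherever $0<f\le2b$. Let $X$ be a cube or sphere of dimension less than $k$. Then every continuous $g:X\to\{f>0\}$ can be deformed within $\{f>0\}$, without changing its $p$-component, to a map into $\{f>b\}$.
\end{lemma}

\begin{proof}
Put $a=\frac12\min\{b,\min f\circ g\}$. Near each point of the compact band $\{a\le f\le2b\}$ we define a move $y\mapsto y+\varrho\chi e$. Here $\varrho>0$ is small, $\chi$ is a cutoff equal to one near the point, and $e$ is a unit vector.

If there is a feasible direction with positive derivative, let $e$ be that direction. Otherwise the gradient in the unsaturated coordinates vanishes. We can then write $y=(y',y'')$ so that $f$ is locally uniformly convex in the unconstrained variable $y'\in\R^k$, with smooth minimizer $\psi(p,y'')$. In this case let $e$ point along $y'-\psi$. Since $\dim X<k$, an arbitrarily small preliminary deformation of $g$ ensures $y'\ne\psi$ on the support of $\chi$. The move is then continuous on $X$. In both cases, $f$ is nondecreasing during the move, and a move of length $l$ raises $f$ by at least a fixed multiple of $l^2$.

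Choose finitely many moves such that the interiors of the sets $\{\chi=1\}$ cover the band. Each point of the band then has a ball of one fixed radius inside one of these sets. Apply all the moves in order. When the move belonging to that set occurs, either the point is still in its ball and moves the full length $\varrho$, or earlier moves have carried it out of the ball. In either case some move has length bounded below, so $f$ gains an amount bounded below independently of $g$.

The preliminary deformations cost arbitrarily little, and points above the band remain above $3b/2$ during a round. Finitely many rounds therefore raise $\min f\circ g$ above $b$.
\end{proof}

We also need to leave the input limits. In a chart of $\Yc$, move each saturated input inward and correct the $n$ inputs that were solved for. A partition of unity gives a vector field on $\Yc$ that preserves $p$ and points strictly inward in every saturated coordinate. Rescale it so that $|d\log\mu/ds|\le1$. Its flow $\Psi_s$ then exists for all $s\ge0$, and
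\begin{equation}\label{eq:inward}
\Psi_s(\Yc)\subset\Mo\qquad(s>0).
\end{equation}

\begin{lemma}[Recovery]\label{lem:recover}
Under Assumption~\ref{as:index}, there is a compact set $S\subset\Mo$ such that every regular solution can be joined to $S$ by a path of regular solutions with $p$ constant.
\end{lemma}

\begin{proof}
The idea is to pass through the given solution a disc that meets the solution set only once. We then slide the disc into a fixed regular region and follow the intersection point.

\emph{Step 1: The residual can be increased.}
We claim that for some $b>0$, the function $f=|F|^2/2$ on $\Pc\times\Qc$ has $n$ ascent directions wherever $0<f\le2b$. Otherwise there are points without this property that converge to a point of $\Mc$. None has a first-order ascent direction, so $\lambda_\nu=-F/|F|$ converges along a subsequence to a multiplier. The Hessian of $f$ at these points is
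\[
v\mapsto|Jv|^2-|F|\,H_{\lambda_\nu}(v,v).
\]
Take $V$ from Lemma~\ref{lem:limit}. If this form were nonpositive at some nonzero $v\in V$, then $|Jv|=O(|F|^{1/2})|v|$. The lemma would give $H_{\lambda_\nu}(v,v)<0$, which makes the form positive. Thus the form is positive definite on $V$. Since $\dim V\ge n$, this is a contradiction.

\emph{Step 2: The singular set is thin.}
Let $\Sigma_p$ be the set of singular solutions in $\intr\Qc$ for fixed $p$. Let $\Sigma'\subset\Mc$ consist of all such solutions, for all $p$, with $\iota=c$. The set $\Sigma_p$ is the projection of the zero set of
\[
(w,\lambda)\mapsto(J^\top\lambda,F)\quad\text{on }\intr\Qc\times\mathbb S^{n-1}.
\]
At a zero, both $\lambda$ and $-\lambda$ are multipliers. The derivative is the bordered Hessian, and
\[
\rank\begin{bmatrix}H_\lambda&J^\top\\J&0\end{bmatrix}=2\rank J+\rank(H_\lambda|_{\Kc})\ge2(n-c)+2\iota.
\]
Restricting to the sphere does not lower this rank, because $(0,\lambda)$ is in the kernel. Locally, the zero set therefore lies in a manifold of dimension $m-n-1-2(\iota-c)$. Hence $\Sigma_p$ is covered by countably many smooth images of manifolds of dimension at most $m-n-1$. For the part outside $\Sigma'$, the bound is $m-n-3$.

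\emph{Step 3: A fixed regular region.}
Choose a small $\varrho>0$ such that moving $w$ by at most $\varrho$ changes $F$ by less than $\sqrt b$. Fix $p_0\in\Pc$. Take a fine cubical grid, and let $G$ be the $n$-skeleton of its cubes that lie in $\intr\Qc$. By Step 2, we can translate the grid so that $G$ misses $\Sigma_{p_0}$.

If the grid is fine enough, every continuous map from an $n$-disc into $\Qc$ is within $\varrho/2$ of a map into $G$. Indeed, we can retract $\Qc$ onto the union of the cubes and then, after a small perturbation, push the map radially out of each cell of dimension greater than $n$.

Choose compact neighborhoods $G^+\subset\intr\Qc$ of $G$ and $B\subset\Pc$ of $p_0$ with $\Mc\cap(B\times G^+)\subset\Mo$. Finitely many such sets $B$ cover $\Pc$. Let $S'$ be the union of the corresponding compact sets $\Mc\cap(B\times G^+)$.

\emph{Step 4: Sliding the disc.}
Let $(p,w)\in\Mo$ with $p\in B$. Take a small $n$-disc through $w$ on which $w$ is the only zero of $F(p,\cdot)$ and is nondegenerate. By Step 1 and Lemma~\ref{lem:push}, its boundary sphere can be deformed into $\{f>b\}$ without meeting a zero. Attach this deformation to the disc as a collar, and approximate away from the center. We obtain a smooth map $g_0:\mathbb D^n\to\intr\Qc$ with $g_0(0)=w$. The center is still the only zero and is nondegenerate, and $|F|>\sqrt{2b}$ on the boundary.

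By Step 3 there is a smooth $g_1:\mathbb D^n\to\intr G^+$ at distance less than $\varrho$ from $g_0$. For small $a\in\R^m$, define
\[
\Gamma(y,t)=g_0(y)+t\big(g_1(y)-g_0(y)+a\big),\qquad0\le t\le1.
\]
This map takes values in $\intr\Qc$, ends in $G^+$, and meets no solution when $y\in\partial\mathbb D^n$. For almost every such $a$, both $\Gamma$ and $\Gamma(\cdot,1)$ are transverse to $\Mo_p$. Also, $\Gamma$ misses the part of $\Sigma_p$ outside $\Sigma'$, since $(n+1)+(m-n-3)<m$.

Thus $\Gamma^{-1}(\Mo_p)$ is a one-dimensional manifold with boundary in $\{t=0,1\}$, and $(0,0)$ is its only point with $t=0$. Consider the component of $(0,0)$. If it is compact, it is an arc ending at $t=1$, and its image joins $(p,w)$ to $S'$. Otherwise it accumulates at the preimage of a singular solution. In that case its image joins $(p,w)$, through regular solutions, to points arbitrarily close to $\Sigma'$.

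\emph{Step 5: Leaving $\Sigma'$.}
Let $(p_0,w_0)$ be in the closure of $\Sigma'$. It has a pair of multipliers $\pm\lambda$, and Lemma~\ref{lem:limit} gives $\iota\le c$. By Assumption~\ref{as:index}, $c=\iota=1$. Hence $H_\lambda$ is nondegenerate and indefinite on some plane in $\Kc$. Let $V$ be the sum of this plane and $\Kc'$.

For $(p,w)$ near $(p_0,w_0)$, consider $F(p,w+v)=0$ with $v\in V$ small. If $w\in\intr\Qc$, then $w+v\in\intr\Qc$, because $V\subset\Ec(w_0)$. Solve the $n-1$ equations orthogonal to $\lambda$ for the $\Kc'$-component of $v$. By the Morse lemma with parameters, the last equation becomes $y_1y_2=\beta(p,w)$.

If $(p,w)\in\Mo$, then $v=0$ is a point of this curve near $y=0$. Follow the curve outward to a circle of fixed radius. Away from $y=0$, the map $J|_V$ is onto, so the whole path is regular. The endpoints lie in a fixed compact subset of $\Yc$. By \eqref{eq:inward}, following $\Psi_s$ for $0\le s\le1$ carries them to a fixed compact subset of $\Mo$.

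Finitely many such neighborhoods cover the closure of $\Sigma'$. The union of their compact sets with $S'$ is the required set $S$.
\end{proof}

\begin{theorem}[Causal allocation]\label{th:causal}
Let Assumption~\ref{as:index} hold, and let $S_0\subset\Mo$ be compact. There are finitely many recovery paths, constants $h,L>0$, and a compact set $S_1\subset\Mo$ with the following property. For every locally Lipschitz $p:[0,\infty)\to\Pc$ and every initial input with $(p(0),w(0))\in S_0$, the allocator \eqref{eq:alloc} is defined for all time, its output is locally Lipschitz, and
\[
(p(t),w(t))\in S_1\ \text{ for all }t,\qquad|\dot w(t)|\le L|\dot p(t)|\ \text{ for almost all }t.
\]
\end{theorem}

\begin{proof}
Let $S^+$ be a compact neighborhood of $S\cup S_0$ in $\Mo$. For each $a=(p_a,w_a)\in S^+$, Lemma~\ref{lem:recover} gives a path $\gamma_a$ in $\Mo_{p_a}$ from $w_a$ to $S$, which we may take to be smooth. Choose $\varrho_a>0$ so that two properties hold whenever $p\in\Pc$ and $|p-p_a|\le2\varrho_a$. First, $\Pi_p$ is defined at all points within $\varrho_a$ of the path. Second, $(p,\Pi_p(\gamma_a(1)))\in S^+$.

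Finitely many open balls with centers $a$ and radii $\varrho_a$ cover $S^+$. Store their paths, and let $h$ be the smallest radius. A stage that starts in $S^+$ is then well defined, stays in a fixed compact subset of $\Mo$, and can end only in $S^+$. Each completed stage requires $p$ to move by $h$, so stages do not accumulate. Finally, $|\dot\theta|\le|\dot p|/h$ almost everywhere, and the finitely many formulas \eqref{eq:alloc} have bounded derivatives in $(p,\theta)$. This gives $L$.
\end{proof}

The inputs in Theorem~\ref{th:causal} never jump, but the allocator makes discrete choices. To remove those choices, we must recover whole families of solutions at once. For $k\ge1$, consider the following condition on all singular points:
\begin{equation}\label{eq:Mk}
\iota\ge k\ \text{ if }c=1,\qquad\iota\ge k+\tfrac12c(c+3)\ \text{ if }c\ge2.
\end{equation}

\begin{lemma}\label{lem:manip}
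If \eqref{eq:Mk} holds, there is $b>0$ such that $\mu$ has $k$ ascent directions on $\Yc$ wherever $\mu\le2b$.
\end{lemma}

\begin{proof}
Suppose not. Take points of $\Yc$ without $k$ ascent directions that converge to $(p_0,w_0)\in\Mc$, with $\mu\to0$. We suppress the sequence index and pass to subsequences as needed. Put $\Lambda=\frac12\log\mu$. Since there is no first-order ascent direction, there is $\lambda\in\R^n$ with
\begin{equation}\label{eq:kkt}
(\nabla_w\Lambda-J^\top\lambda)^\top v\le0\quad\text{for all }v\in\Tc(w).
\end{equation}
Substitute $w_i=\sin s_i$ for each bounded input, and denote the resulting map by $\tilde F$. At $s_i=\arcsin w_i$, its Jacobian has the singular value decomposition
\[
\tilde J=JD^{1/2}=\sum_{i=1}^n\sigma_i\ell_ie_i^\top,\qquad\sigma:=\sigma_1\le\dots\le\sigma_n.
\]
Exactly $c\ge1$ singular values tend to zero, where $c=n-\dim J\Ec$ at the limit.

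\emph{The limit is singular.}
Let $G=\tilde J\tilde J^\top$, and let $J_i$ be the $i$th column of $J$. Then
\[
\partial_{w_i}\Lambda=\tfrac12D_i'\,J_i^\top G^{-1}J_i+O(1/\sigma),\qquad D_i\,J_i^\top G^{-1}J_i\le1.
\]
If input $i$ is unsaturated at $w_0$, we obtain $\lambda^\top J_i=O(1/\sigma)$ from \eqref{eq:kkt}, and also $\ell_1^\top J_i=O(\sigma)$. If it is saturated at $w_0$, applying \eqref{eq:kkt} to the inward direction gives
\[
-\operatorname{sgn}(w_i)\,\lambda^\top J_i\ge|w_i|\,(\ell_1^\top J_i)^2/\sigma^2-O(1/\sigma).
\]
There are two cases.
\begin{itemize}
\item[(A)] If $\sigma|\lambda|\to\infty$, then $\hat\lambda=\lim\lambda/|\lambda|$ is a multiplier.
\item[(B)] If $\sigma|\lambda|$ is bounded, then $\ell_1^\top J\to0$, so $\hat\lambda=\lim\ell_1$ is a multiplier.
\end{itemize}
In both cases $\hat\lambda^\top J$ vanishes on $\Ec(w_0)$, so the substitution transforms $H_{\hat\lambda}$ on $\Ec(w_0)$ by congruence. Thus, at the limit, the Hessian of $\hat\lambda^\top\tilde F$ is negative definite on an $\iota$-dimensional subspace $N$ of $\tilde\Kc=\ker\tilde J$.

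\emph{The constrained Hessian.}
Along the sequence, \eqref{eq:kkt} gives $\nabla_s\Lambda=\tilde J^\top\lambda$. Let $\mathcal H$ be the Hessian of $\Lambda$ on the manifold $\{\tilde F=0\}$. By reflection symmetry, each currently saturated coordinate splits off from $\mathcal H$, and its entry is nonpositive by \eqref{eq:kkt}. The remaining block is congruent to a positive multiple of the Hessian of $\mu$ in the unsaturated coordinates of $\Yc$. It therefore suffices to find a $k$-dimensional subspace on which $\mathcal H$ is positive definite.

Let $B_i=\partial_s^2(\ell_i^\top\tilde F)$, and let $P$ be the orthogonal projector onto $\ker\tilde J$. For a unit vector $v\in\ker\tilde J$, put $M_{ij}=B_i(e_j,v)/\sigma_i$. Then
\begin{equation}\label{eq:hess}
\mathcal H(v)=\sum_i\frac{|PB_iv|^2}{\sigma_i^2}-\tr M^2-\lambda^\top\partial_s^2\tilde F(v,v)+O(1/\sigma).
\end{equation}
To see this, multiply $\tilde J$ on the left by the constant matrix that turns its rows at the given point into the $e_i^\top$. This changes $\Lambda$ by a constant and makes $G=I$ there. Along $v$ we then have $\Lambda''=\frac12\tr(G''-G'^2)$, with $G'=M+M^\top$ and $\tr G''=2\sum_i|B_iv|^2/\sigma_i^2+O(1/\sigma)$. Subtracting the multiplier term gives \eqref{eq:hess}.

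\emph{Corank at least two.}
Start with the sum of $N$ and a complement of $\tilde\Kc$, which has dimension $n-c+\iota$. Impose the linear equations $\tilde Jv=0$ and $M_{ij}+M_{ji}=0$ for $i,j\le c$. The resulting subspace has dimension at least $\iota-c(c+3)/2\ge k$, and its unit vectors accumulate only in $N$.

On this subspace the leading $c\times c$ block of $M$ is skew-symmetric, so $-\tr M^2\ge-O(1/\sigma)$. In case (A), the multiplier term in \eqref{eq:hess} is at least a positive multiple of $|\lambda|$, which dominates $1/\sigma$. In case (B), that term is $O(1/\sigma)$, while $|PB_1v|\ge|B_1(v,v)|$ is bounded below. In both cases $\mathcal H(v)>0$ eventually, uniformly in $v$.

\emph{Corank one.}
With $\lambda_i=\ell_i^\top\lambda$, stationarity reads
\[
\sum_iB_ie_i/\sigma_i=\sum_i\sigma_i\lambda_ie_i.
\]
Hence $\lambda_i=O(1/\sigma)$ for $i>1$, and $\alpha=\sigma^2\lambda_1$ is bounded. Also, $B_1(e_1,e_1)=\alpha+O(\sigma)$, and $B_1(e_1,v)=O(\sigma)$ for unit $v\in\ker\tilde J$. Thus $M_{11}=O(1)$, and \eqref{eq:hess} becomes
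\[
\sigma^2\mathcal H(v)=|PB_1v|^2-\alpha B_1(v,v)+O(\sigma).
\]
Pass to the limit, and let $B$ be the compression of $B_1$ to $\tilde\Kc$. Then $Be_1=\alpha e_1$, and the limiting form is $B^2-\alpha B$ on $\tilde\Kc\cap e_1^\perp$.

We have $\hat\lambda=\pm\ell_1$, with the sign of $\alpha$ when $\alpha\ne0$. Therefore $B$ has at least $\iota$ nonzero eigenvalues $\beta$ with $\alpha\beta\le0$. These differ from $\alpha$, so their eigenvectors are orthogonal to $e_1$. Each has $\beta^2-\alpha\beta>0$. This gives $\iota\ge k$ positive directions, which is the required contradiction.
\end{proof}

When all singular points have corank one, Assumption~\ref{as:index} is \eqref{eq:Mk} with $k=1$. Recovery paths can then be obtained by raising $\mu$ along gradient or positive-curvature directions, followed by the inward flow.

\begin{theorem}[Smooth allocation]\label{th:static}
Let $\Pc\subset\R^q$ be compact and convex with nonempty interior, and let $\Mo\ne\emptyset$. If \eqref{eq:Mk} holds with $k=q$, there is a $C^\infty$ map $w^\star:\Pc\to\intr\Qc$ such that, for all $p\in\Pc$,
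\[
F(p,w^\star(p))=0,\qquad\rank J(p,w^\star(p))=n.
\]
\end{theorem}

\begin{proof}
Take $b$ from Lemma~\ref{lem:manip}, and put $S=\Psi_1(\Yc\cap\{\mu\ge b\})$. This is a compact subset of $\Mo$. Let $X$ be a cube of dimension less than $q$, and let $g:X\to\Mo$ be continuous. Lemma~\ref{lem:push} gives a deformation $g_\theta$ in $\Yc$ that ends in $\{\mu>b\}$. By \eqref{eq:inward}, the maps $\Psi_\theta\circ g_\theta$ deform $g$ into $S$ through regular solutions, with the data fixed.

We claim that for any continuous $p:X\times[0,1]\to\Pc$, a continuous family of regular solutions over $X\times\{0\}$ extends over $X\times[0,1]$. Choose $h>0$ such that $\Pi_{p'}(w)$ is defined whenever $(p,w)\in S$ and $|p'-p|\le h$. Divide $[0,1]$ into intervals on which $p(y,\cdot)$ varies by at most $h$, uniformly in $y\in X$. At the start of an interval, let $w_\theta(y)$ be the deformation of the current family into $S$. Extend the family by
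\[
w(y,t)=\Pi_{p(y,t)}\big(w_{\theta(t)}(y)\big).
\]
Here $\theta(t)$ rises from zero to one and then stays at one. The deformation has compact image in $\Mo$, so the projection is defined during the rise if the rise is short enough. Afterward it is defined by the choice of $h$. This proves the claim.

Identify $\Pc$ with $[0,1]^q$ by a homeomorphism. With $X$ a point, the claim carries the given regular solution to a vertex. Applying it with $\dim X=0,1,\dots,q-1$ extends the solution to an edge, a square, and finally all of $\Pc$. Approximate the resulting continuous map by a smooth one and apply $\Pi_p$.
\end{proof}

The short rise in this proof is the usual argument for microfibrations; compare \cite{gromov}. We next examine the thresholds. Part (a) below adapts the perturbation reasoning used for abnormal extrema \cite{arutyunov}, and part (c) is a topological obstruction of the kind studied in \cite{bw}.

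\begin{theorem}[Limits]\label{th:sharp}
\leavevmode
\begin{itemize}
\item[(a)] Let $F=F_0(p',w)-\pi$ with $p=(p',\pi)$. Suppose a singular point over $\intr\Pc$ has $\iota<c$. After an arbitrarily small smooth change of $F_0$, there are a regular initial solution and a straight command path with no continuous allocation, even if the path is known in advance.
\item[(b)] There is an equation with $\iota\ge c$ at every singular point, and a regular initial solution, for which no causal allocator gives locally Lipschitz solutions for all Lipschitz data paths.
\item[(c)] For every $q\ge2$, there is an equation over $[-1,1]^q$ with $\Mo\ne\emptyset$, whose singular points all have $c=1$ and $\iota=q-1$, and which has no continuous memoryless allocator.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Freeze the data at the singular point, and let $w_0$ be its input. For some multiplier $\lambda$, the form $H_\lambda$ is nonnegative on a subspace $\Kc_0\subset\Kc$ of codimension at most $c-1$. Let $A$ be a linear map that vanishes on $\Kc_0\oplus\Kc'$ and on the saturated coordinates, and sends a complement of $\Kc_0$ in $\Kc$ injectively into $(J\Ec+\R\lambda)^\perp$. With $v=w-w_0$, add to $F$ near $w_0$ a small positive multiple of
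\[
Av+\lambda\Big(|v|^2-\sum_{i\text{ saturated}}w_{0,i}v_i\Big).
\]
For the new map, $\Kc=\Kc_0$, the form $H_\lambda$ is positive definite on $\Kc$, and $\lambda^\top J$ is positive on each inward saturated direction.

We claim that $w_0$ is the only nearby input at which $F$ lies on the ray $\{-t\lambda:t\ge0\}$. Along a sequence of other such inputs converging to $w_0$, the inequality $\lambda^\top F\le0$ would force both $t$ and the saturated components of $v$ to be $O(|v|^2)$. Then $v/|v|$ would accumulate in $\Kc_0$, and Taylor's formula would give $\lambda^\top F>0$. This proves the claim.

On a small sphere about $w_0$ in $\Qc$, the value of $F$ therefore stays a positive distance from the ray. Take $w_1\in\intr\Qc\setminus\{w_0\}$ much closer to $w_0$. A further small perturbation supported near $w_1$ makes $J(w_1)$ onto and preserves these properties. Now shift the command along the segment from $F(w_1)$ to $-t\lambda$, with $t>0$ small. A continuous solution starting at $w_1$ cannot cross the sphere, and the final command has no solution inside it.

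(b) Take complex inputs $y,v$ with real and imaginary parts in $[-1,1]$, and let
\[
F=p_1y+v\bar y-\pi,\qquad(p_1,\pi)\in\R\times\mathbb C.
\]
Over $p=0$, the only singular point is $y=v=0$, where $c=\iota=2$. By Lemma~\ref{lem:limit}, all singular points have $\iota\ge c$ if $\Pc$ is a small cube about the origin.

Start at $y=v=0$ with $p_1>0$ and $\pi=0$, and decrease $p_1$ to zero. Along any continuous solution there is a first time $t_*$ with $|v|=p_1$. Before this time the map $y\mapsto p_1y+v\bar y$ is invertible, so $y(t_*)=0$. Hence $J$ is not onto at $t_*$. Consider the data path that agrees up to $t_*$, then freezes $p_1$ and briefly moves $\pi$ at unit speed orthogonally to the range of $J$. A causal allocator reaches the same input at $t_*$. Exactness then requires $t-t_*=O(|w(t)-w(t_*)|^2)$, so $w$ is not locally Lipschitz.

(c) Take $w=(a,y)\in\R^q\times\R^q$ in a box large enough that no solution is saturated, and let
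\[
F=\big(|a|^2-1,\ a^\top p+\tfrac12-|y|^2\big).
\]
The singular points have $y=0$ and $p=-a/2$. They have corank one and multipliers proportional to $\pm(1/4,1)$. On $\Kc=a^\perp\times\R^q$, the Hessian has $q-1$ eigenvalues of one sign and $q$ of the other, so $\iota=q-1$. The solutions over $p=0$ are regular.

If a continuous allocator existed, Brouwer's theorem applied to $p\mapsto-a(p)$ on the unit ball would give a point with $p=-a(p)$ and $|p|=1$. The second equation would then read $|y|^2=-1/2$.
\end{proof}

Part (c) also excludes allocators with memory whose output depends continuously on the data path. From a fixed initial state, feeding such an allocator straight paths would define a continuous memoryless one. Theorem~\ref{th:causal} does apply to this example, so its discrete choices cannot be removed in general.

We now return to \eqref{eq:sys}. Let $e_0=|e_x(0)|+\operatorname{dist}(z(0),\Theta\times\{0\})$.

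\begin{theorem}[Adaptive tracking]\label{th:adapt}
Let Assumptions~\ref{as:index} and~\ref{as:loop} hold for \eqref{eq:trim}, and let $(p(0),w(0))$ lie in a fixed compact set $S_0\subset\Mo$. There are constants $k_z,\kappa,C>0$, independent of $\epsilon$, $\eta$, $\delta$ and $W$, with the following property. If $\eta>0$, $\eta\ge\delta_{\max}$, and $e_0+\eta+\epsilon/\eta\le\kappa$, then the closed loop \eqref{eq:sys}--\eqref{eq:est} has a solution for all time with continuous $u(t)\in\Uc$, and
\[
\sup_{t\ge0}|e_x(t)|\le C(e_0+\eta+\epsilon/\eta),\qquad\limsup_{t\to\infty}|e_x(t)|\le C\eta.
\]
\end{theorem}

\begin{proof}
During each stage, $w$ is a Lipschitz causal functional of $p$ in the supremum norm. Picard iteration therefore gives local solutions. Work on the maximal interval on which $|e_x|<\rho$, $z\in\intr\Zc$ and $|\pi_z|<\bar\pi$. We take $\kappa\le1$, so that $\epsilon\le\eta\le1$. On this interval $\dot x$, $\Omega$ and $e_s$ are bounded by constants independent of $\epsilon$ and $\eta$. The constant $C$ may increase from line to line.

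\emph{Estimator.}
The signal $y=\epsilon^{-2}(\xi-\hat\xi)$ obeys $\epsilon^2\dot y=-y+\tau-\tau_0$. Hence $|e_s-\Omega\widetilde W|\le\delta_{\max}\le\eta$, and
\[
\frac{\epsilon^2}{2}\frac{d}{dt}|\widetilde W|^2\le-(\Omega\widetilde W)^\top e_s^+\le-\eta|e_s^+|.
\]
It follows that
\begin{equation}\label{eq:var}
\int|e_s^+|\,dt\le C\epsilon^2/\eta,\qquad\int|\dot{\widehat W}|\,dt\le C/\eta.
\end{equation}
Differentiating $e_s=y-\Omega\widehat W$ gives $\tau-\hat\tau=e_s+\epsilon^2\Omega\dot{\widehat W}+\epsilon^2\dot e_s$. Thus
\begin{equation}\label{eq:split}
\tau-\hat\tau=b_0+b_1+\epsilon^2\dot e_s,\qquad|b_0|\le2\eta,\qquad\int|b_1|\,dt\le C\epsilon^2/\eta.
\end{equation}

\emph{Fast state.}
Put $A_c=A_z-B_zK_z$, and note that $A_zz^c=0$. Let $z^0$ solve $\epsilon\dot z^0=A_c(z^0-z^c)$, starting from the point of $\Theta\times\{0\}$ nearest to $z(0)$. In the time $t/\epsilon$, the component $z_1^0$ is the output of $d$ first-order low-pass filters with pole $-k_z$, driven by $\vartheta\in\Theta$. Consequently $z^0_1\in\Theta$, $z^0_i=O(k_z^{i-1})$, and $K_z(z^0-z^c)=O(k_z^d)$, however fast $\vartheta$ varies. Fix $k_z$ so small that $z^0$ stays a fixed distance inside $\Zc$ and $|K_z(z^0-z^c)|\le\bar\pi/2$.

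The difference $\tilde z=z-z^0$ satisfies $\epsilon\dot{\tilde z}=A_c\tilde z+B_z(\tau_z-\hat\tau_z)$. Apply variation of constants with \eqref{eq:split}, integrating the $\dot e_s$ term by parts. This gives
\begin{equation}\label{eq:zt}
|\tilde z|\le C\eta+\beta_1,\qquad\sup\beta_1\le C(e_0+\epsilon/\eta),\qquad\int\beta_1\,dt\le C\epsilon,
\end{equation}
for a nonnegative function $\beta_1$.

The lag $l=z^0-z^c$ satisfies $\dot l=\epsilon^{-1}A_cl-\dot z^c$. By Theorem~\ref{th:causal},
\[
|\dot z^c|\le C|\dot p|\le C(1+|\dot{\widehat W}|).
\]
With \eqref{eq:var}, this yields $|l|\le C\epsilon+\beta_2$, where $\beta_2\ge0$ and $\int\beta_2\,dt\le C\epsilon/\eta$.

\emph{Slow state.}
Exact allocation gives $\hat\tau_x(x,z^c,u^*)=\pi_x$ and $\Phi(x,z^c,\widehat W,0,u^*)=u^*$. Since $\Phi$ is Lipschitz,
\[
|\hat\tau_x(x,z,u)-\pi_x|\le C|z-z^c|\le C(\eta+\beta_1+\beta_2).
\]
The tracking error obeys $\dot e_x=(A_x-B_xK_x)e_x+B_x(\tau_x-\pi_x)$. Its input is therefore the sum of a term bounded by $C\eta$, a term with $L^1$ norm at most $C\epsilon/\eta$, and the derivative of a term bounded by $C\epsilon^2$. This proves the first estimate on the interval.

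For small $\kappa$, that estimate and \eqref{eq:zt} keep $e_x$, $z$ and $\pi_z$ a fixed distance from the boundaries that define the interval. All states are bounded and $p$ is Lipschitz, so stages do not accumulate and the solution is global. The response of a stable linear system to an $L^1$ input tends to zero, which proves the second estimate.
\end{proof}

Theorems~\ref{th:causal} and~\ref{th:static} address Problem~\ref{prob:alloc}. A choice of dead zone now solves Problem~\ref{prob:track}.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:adapt}, take $\eta=\delta_{\max}+3\epsilon/\kappa$. If $e_0$, $\epsilon$ and $\delta_{\max}$ are sufficiently small, then $\limsup_{t\to\infty}|x-x^r|=O(\epsilon+\delta_{\max})$. The initial parameter error need not be small, and no excitation is required.
\end{corollary}

\begin{proof}
This choice gives $\epsilon/\eta\le\kappa/3$, so the theorem applies once $e_0+\eta\le2\kappa/3$.
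\end{proof}

\section{Examples}
\label{sec:examples}

We check the conditions analytically for three actuator systems. In the planar examples we identify $\R^2$ with $\mathbb C$.

\begin{example}[Tilting thrusters]\label{ex:array}
Let $F=\sum_{k=1}^Ne^{\mathrm iw_k}-\pi$ with $N\ge5$. At a singular point all thrusters are parallel, with $j\le N/2$ of them reversed. Then $|\pi|=N-2j$ and $c=1$. Up to sign, $H_\lambda$ is diagonal with $N-j$ entries $1$ and $j$ entries $-1$. The space $\Kc$ is the $H_\lambda$-orthogonal complement of $(1,\dots,1)$. Hence $\iota=j$ if $j<N/2$, and $\iota=j-1$ if $j=N/2$.

Theorem~\ref{th:causal} therefore applies on every disc $|\pi|\le R$ with $R<N$, and Theorem~\ref{th:static} applies when $R<N-2$. Neither bound on the radius can be increased. Commands with $|\pi|>N$ are unattainable. If $R>N-2$, no thruster can point opposite to $\pi$ on the circle $|\pi|=R$. Each thruster then winds once along that circle, which prevents a continuous extension to the disc.
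\end{example}

\begin{example}[Winged VTOL with stall]
Mount this array at the center of mass of a planar winged vehicle, and measure the tilt angles in the inertial frame. With pitch angle $z_1$, let
\[
\tau_x=T\sum_{k=1}^Ne^{\mathrm iu_k}+f(x,z_1),\qquad\tau_z=M(x,z)+bu_0,\qquad|u_0|\le1.
\]
The smooth function $f$ includes gravity and the wing force, and need not be monotone in pitch. The constants $T,b>0$ and linear coefficients in $f$ and $M$ may be unknown. Suppose that $T>0$ and $b>|M|+\bar\pi$ for all admissible states and estimates. Solving for $u_0$ then gives the map $\Phi$ of Assumption~\ref{as:loop}.

Let $R(\vartheta)=|\pi_x-f(x,\vartheta)|$ be the thrust required at pitch $\vartheta$, evaluated with the estimated parameters. At a singular point the moment multiplier vanishes, the thrusters are parallel, and $c=1$. The calculation in Example~\ref{ex:array} supplies a negative direction unless all thrusters are aligned and the multiplier points against them. In that case $R(\vartheta)=NT$, and $\vartheta$ is first-order stationary for minimizing $R$ on $\Theta$. If $\vartheta$ is saturated, the index is zero. Otherwise, minimizing the Hessian over null motions with unit pitch variation gives $R''(\vartheta)$.

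Thus Assumption~\ref{as:index} holds exactly when, for all data in $\Pc$, every such stationary point with $R(\vartheta)=NT$ is interior and has $R''(\vartheta)<0$. This is a test on one scalar curve for each value of the data. It allows flight conditions in which pitch is needed to obtain enough force. The rank condition of \cite{cp} fails for this vehicle in hover, where $f$ does not depend on pitch.
\end{example}

\begin{example}[Control moment gyroscopes]
Let $F=\sum_k(a_k\cos w_k+b_k\sin w_k)-\pi$ in $\R^3$, where each pair $a_k,b_k$ is orthonormal and the gimbal axes $a_k\times b_k$ span $\R^3$. The columns of $J$ cannot all be parallel, so $c=1$. At a singular point, each unit minimizes or maximizes its component along $\lambda$. If $j$ units are at a strict maximum, then $H_\lambda$ has at least $j-2$ negative eigenvalues on $\Kc$. Also, $\pi$ is within $2j$ of a supporting plane of the convex hull of attainable momenta.

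Hence Theorem~\ref{th:causal} applies on compact sets at depth greater than $4$ inside this hull. Theorem~\ref{th:static} gives a smooth singularity-free steering law on any convex body at depth greater than $8$ that has one regular solution. Neither margin depends on the number of units.
\end{example}

\section{Conclusion}
We have shown that a second-order condition at the singular points can replace the global rank assumption in nonlinear control allocation. At corank one the thresholds are sharp. Index zero can force the inputs to jump, index one permits exact causal allocation with bounded rates, and index equal to the dimension of a convex data set permits one smooth formula. For systems with a physically fast, fully actuated inner subsystem, the rate bound also yields adaptive tracking without excitation.

Several questions remain. When $\iota=c\ge2$, bounded rates can fail, and we have not characterized when they are attainable. We do not know the best threshold in Theorem~\ref{th:static} at higher corank. Explicit bounds on the rate constant and on the number of recovery paths would be needed to certify a particular vehicle.

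\begin{thebibliography}{99}
\bibitem{tj} J. Tj{\o}nn{\aa}s and T. A. Johansen, ``Adaptive control allocation,'' \emph{Automatica}, vol. 44, 2008.
\bibitem{survey} T. A. Johansen and T. I. Fossen, ``Control allocation: A survey,'' \emph{Automatica}, vol. 49, 2013.
\bibitem{cp} D. M. Cherenson and D. Panagou, ``Adaptive control allocation for underactuated time-scale separated non-affine systems,'' arXiv:2510.07507, 2025.
\bibitem{ma} G. Margulies and J. N. Aubrun, ``Geometric theory of single-gimbal control moment gyro systems,'' \emph{J. Astronautical Sciences}, vol. 26, 1978.
\bibitem{kurokawa} H. Kurokawa, ``Survey of theory and steering laws of single-gimbal control moment gyros,'' \emph{J. Guidance, Control, and Dynamics}, vol. 30, 2007.
\bibitem{as} A. A. Agrachev and Yu. L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.
\bibitem{arutyunov} A. V. Arutyunov, \emph{Optimality Conditions: Abnormal and Degenerate Problems}. Kluwer, 2000.
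\bibitem{yoshikawa} T. Yoshikawa, ``Manipulability of robotic mechanisms,'' \emph{Int. J. Robotics Research}, vol. 4, 1985.
\bibitem{jfb} T. A. Johansen, T. I. Fossen, and S. P. Berge, ``Constrained nonlinear control allocation with singularity avoidance using sequential quadratic programming,'' \emph{IEEE Trans. Control Systems Technology}, vol. 12, 2004.
\bibitem{bw} D. R. Baker and C. W. Wampler, ``On the inverse kinematics of redundant manipulators,'' \emph{Int. J. Robotics Research}, vol. 7, 1988.
\bibitem{fm} A. Franchi and M. Mizzoni, ``Differential realizability of multirotor control allocation at propeller reversals: Redundancy is necessary and the pseudoinverse fails,'' arXiv:2609.13588, 2026.
\bibitem{silano} G. Silano, ``Readiness barrier functions: Forward-invariant control authority for overactuated multirotor allocation,'' arXiv:2608.16335, 2026.
\bibitem{borisevich} A. Borisevich, ``Tracking through decoupling singularities: A singularity-robust homotopy-continuation extension of feedback linearization,'' arXiv:2607.10436, 2026.
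\bibitem{is} P. A. Ioannou and J. Sun, \emph{Robust Adaptive Control}. Prentice Hall, 1996.
\bibitem{lw} E. Lavretsky and K. A. Wise, \emph{Robust and Adaptive Control: With Aerospace Applications}. Springer, 2013.
\bibitem{ls} A. C. Lazer and S. Solimini, ``Nontrivial solutions of operator equations and Morse indices of critical points of min-max type,'' \emph{Nonlinear Analysis}, vol. 12, 1988.
\bibitem{gromov} M. Gromov, \emph{Partial Differential Relations}. Springer, 1986.
\end{thebibliography}

\end{document}
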